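# Marginals in Generative Trees: When One Partition Can Be Optimal for Every Missingness Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Decision Tree (GeDT) handles missing features by marginalising one joint density. Correia, Peharz and de Campos showed that GeDTs with uniform leaves can be consistent for all $2^m$ patterns of observed features. Each pattern, however, has its own minimax rate and its own ideal cell width. In this paper, we ask whether one such tree can attain all these rates, for Hölder densities of smoothness at most one in fixed dimension. If the density of every class is bounded away from zero, it can: we construct a single GeDT whose marginals and classifiers are all minimax optimal up to constants. We then prove two lower bounds in $l_1$ loss. If the partitions are independent of the sample used for the leaf weights, a tree or mixture of trees that is optimal on complete data has the slow $m$-dimensional rate on every non-empty pattern. If classes may be rare and there are at least $5m+1$ of them, the same holds, up to logarithmic factors, for every single tree, even one chosen with knowledge of both the sample and the true distribution.

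## 1 Introduction

Decision trees are often asked to classify inputs in which some features are absent. Correia, Peharz and de Campos [3] address this by placing a density in each leaf. The resulting *Generative Decision Tree* (GeDT) is a joint distribution over the $m$ features and the class, and its marginals supply a classifier for each set of observed features. Their main statistical result concerns uniform leaves: if the cells shrink and number $o(n/\log n)$, the joint density converges in $l_1$, and hence so do all its marginals.

This argument bounds the error of each marginal by the error of the joint, which can be very wasteful. For Lipschitz densities with ten features, the joint can be estimated at rate $n^{-1/12}$, whereas the marginal of one feature and the class can be estimated at rate $n^{-1/3}$. Training a separate model for each pattern achieves the right rate every time. We ask whether one GeDT can do the same.

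There is an evident obstacle. Cells narrow enough for the one-dimensional marginals, in all directions, are far too small for the joint. We show that this obstacle can be overcome, and we identify two settings in which it cannot. All results concern uniform leaves, fixed $m$, and Hölder smoothness $\beta\le1$.

Our first result is a construction. If every class has density bounded away from zero, *one* tree attains all $2^m$ minimax rates, without logarithmic factors, in both $l_1$ loss and classification error (Theorem 1 and Corollary 1). Its leaf weights are the ordinary empirical frequencies, so only the splits are designed. The tree overfits on a vanishing fraction of the feature space, in a way that cancels the bias of the remaining cells whenever a feature is integrated out.

Our second result shows that the splits must look at the sample from which the weights are computed. Otherwise no tree or mixture of trees has better worst-case $l_1$ rates than a single rectangular grid (Theorem 2). In the example above, optimality on complete data then forces the rate $n^{-1/12}$ even when just one feature is observed.

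Our third result shows that the positivity assumption cannot be dropped in general. With at least $5m+1$ classes, some of them rare, essentially the same $l_1$ barrier applies to *all* single trees, however they are chosen (Theorem 3).

## 2 Notation and Background

The features take values in $[0,1)^m$, with $m\ge2$, and the class in $[K]=\{1,\dots,K\}$, with $K\ge2$. We observe $n$ complete i.i.d. samples $(X_i,Y_i)$ from a density $p(x,y)$. A *pattern* is a set $S\subseteq[m]$ of features observed at test time, and $s=|S|$. For a function $f(x,y)$, let $f_S$ be its integral over the features outside $S$, and let $\|f\|=\sum_y\int|f|$. Note that $\|f_S\|\le\|f\|$. A *box* $A$ is a product of half-open intervals, with volume $|A|$ and uniform density $u_A$.

Fix $\beta\in(0,1]$, $L>0$ and $a\in[0,1)$. The class $\mathcal P_a$ consists of the densities with
$$|p(x,y)-p(x',y)|\le L\|x-x'\|_\infty^\beta,\qquad p(x,y)\ge a/K .$$
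These densities are bounded by $1+L$. Positive constants $c,C$ may depend on $m,K,\beta,L,a$ and may change between lines. We always take $n$ sufficiently large in terms of these parameters.

**Generative Decision Trees.** An axis-aligned tree partitions the feature space into boxes. Let $A(x)$ be the cell containing $x$. Throughout, a GeDT is the model of [3, Theorem 2], with uniform leaves and empirical weights:
$$\hat p(x,y)=\frac1n\sum_{i=1}^n\mathbb 1(Y_i=y)\,u_{A(X_i)}(x).$$
Under pattern $S$ it predicts a maximiser of $\hat p_S(x_S,\cdot)$. A *mixture* is an average of GeDTs, as in the GeF$^+$ model of [3]. The risks of a learner are
$$e_S=\sup_{p\in\mathcal P_a}\mathbb E\|\hat p_S-p_S\|,\qquad e_j=e_{\{j\}} .$$
They increase with $S$. Since $\hat p_\emptyset$ is the vector of empirical class frequencies, $e_\emptyset\asymp n^{-1/2}$ for every learner.

**Minimax rates.** Put
$$\delta_s=n^{-1/(2\beta+s)},\qquad r_s=\delta_s^\beta=(n\delta_s^s)^{-1/2}.$$
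For one pattern, the minimax $l_1$ risk and the minimax excess classification error are both of order $r_s$. This is classical [1, 4, 16]. The lower bounds follow from Assouad's lemma, by starting from $p=1/K$ and perturbing two classes in opposite directions with bumps of width $\delta_s$ and height $cr_s$ in $x_S$. For the upper bound, let $g^S$ be the regular histogram of $(X_S,Y)$ whose side is the largest power of two not exceeding $\delta_s$. Then
$$\mathbb E\|g^S-p_S\|\le Cr_s. \tag{1}$$

**Honesty.** We call a learner *honest* if its partitions are jointly independent of the sample used for the weights. They may depend on a separate sample, or on $p$ itself. This is stricter than the notion in [13], which lets the splits see the features of the estimation sample and lets each tree divide the data differently.

## 3 Corrected Generative Trees

Start from a grid of side $h\asymp\delta_m$, which is optimal for the joint. Its bias has amplitude $O(h^\beta)$. We may distort the estimate by a constant amount on a region of volume $O(h^\beta)$ without changing the rate for the joint, and this is just enough mass to repair the marginals.

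The splits can produce such a distortion. An observation alone in its cell spreads mass $1/n$ over that cell, and cutting away empty pieces concentrates this mass. By choosing which cells to trim, we move mass in a controlled way.

As an example, let $m=2$. We reserve a few horizontal strips and move mass horizontally within them. This repairs the marginal of the first feature and leaves that of the second unchanged. A few vertical strips do the converse. In higher dimensions, the strips are replaced by sets defined through congruences.

**Scales.** For a small constant $\gamma\in(0,1]$, let $h,w,M,t_0$ be the largest powers of two with
$$h\le\delta_m,\qquad nhw^{m-1}\le1,\qquad M\le\gamma h^{-\beta},\qquad t_0\le\delta_1 .$$
For large $n$ we have $w\le h$, $h^\beta\le\gamma$ and $M\ge m$, and $M$ divides $1/h$. The *levels* are $T=\{h,h/2,\dots,t_0\}$, and the cells of the grid of side $h$ are called *cubes*.

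**Reserved cubes.** For $k\in U\subsetneq[m]$, define
$$W_{U,k}=\Big\{x:\ \sum_{j\notin U}\lfloor x_j/h\rfloor\equiv k \pmod M\Big\}.$$
Let $W$ be the union of these sets. For a cube $Q$, let $D(Q)$ be the set of $k$ such that $Q\subseteq W_{U,k}$ for some $U$.

**Needles.** Each cube $Q\subseteq W$ receives a direction $k(Q)\in D(Q)$. It is divided into *needles*, which are boxes with side $h$ in that direction and side $w$ in the others. For $t\in T$, a *$t$-box* is a non-empty intersection of a needle with a dyadic cube of side $t$. Thus the $h$-boxes are the needles. Let $R_{S,t}$ be the number of distinct projections of $t$-boxes onto the coordinates $S$, and put
$$\nu_{S,t}=\min\big\{t^\beta,\ (R_{S,t}\,t^\beta/n)^{1/2}\big\}.$$

**Assignments.** An *assignment* $z$ gives each observation in $W$ a probability vector $(z_{i,t})_{t\in T}$, with $z_{i,h}=1$ unless the observation is alone in its needle. To *realise* $z$, we draw a level $t$ independently for each such observation and make its $t$-box a leaf. This takes at most $2m$ splits per needle, and the pieces cut away are empty.

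Let $q^z$ be the mean of the resulting GeDT over these draws, and let $\mu_t(z)=\frac1n\sum_i z_{i,t}$. Both are affine in $z$. We choose $z$ to minimise
$$J(z)=\sum_{S\ne\emptyset}\frac1{r_{|S|}}\Big(\|q^z_S-g^S\|+\sum_{t\in T}\nu_{S,t}\,t^{-\beta}\mu_t(z)\Big).$$
The first term fits the marginals, and the second controls the noise from realising $z$.

> **Algorithm 1: Learning a corrected GeDT.**
>
> 1. Split the feature space into cubes. Cubes outside $W$ are leaves.
> 2. Independently for each cube $Q\subseteq W$, draw $k(Q)$ uniformly from $D(Q)$ and split $Q$ into needles.
> 3. Find an assignment $\hat z$ minimising $J$.
> 4. Realise $\hat z$ and return the GeDT of the resulting tree.

The histograms $g^S$ are discarded after training. Step 3 is a linear program, so the algorithm takes polynomial time for fixed $m$ (Appendix B).

## 4 Rates under Missing Values

The corrected tree matches, up to constants, the best separate estimator for every pattern. All proofs are in Appendix A.

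**Theorem 1.** *Let $a>0$, and let $\gamma$ be sufficiently small in terms of $m,K,\beta,L,a$. Algorithm 1 returns a GeDT with $O(nr_m)$ leaves, each with sides at most $\delta_m$, and*
$$e_S\le C\,n^{-\beta/(2\beta+|S|)}\qquad\text{for every }S\subseteq[m].$$

In particular, this tree satisfies both hypotheses of the consistency theorem in [3].

**Corollary 1.** *Under the assumptions of Theorem 1, for every $p\in\mathcal P_a$ and every $S$, the expected error of the GeDT classifier exceeds the Bayes error given $X_S$ by at most $Cr_{|S|}$. This is the minimax order.*

Algorithm 1 reuses its sample in an essential way. Without such reuse, the attainable rates are those of rectangular grids.

**Theorem 2.** *Let $a\in[0,1)$. For any honest learner of a GeDT or a mixture of GeDTs, and any non-empty $S$ with $e_S\le c$,*
$$n\,e_S^2\prod_{j\in S}e_j^{1/\beta}\ge c .$$
*Consequently, there is one deterministic grid whose GeDT has risk at most $Ce_S$ for every $S$.*

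The construction also needs observations of every class to be plentiful in the reserved cubes. When this fails, a similar inequality can hold for all trees.

**Theorem 3.** *Let $a=0$ and $K\ge5m+1$, and put $b=24m+18$. For any learner of a single GeDT, whose partition may depend on both the sample and $p$,*
$$n\,e_{[m]}^2\prod_{j=1}^m\max\big\{e_j,\ n^{-\beta/(m+\beta)}\big\}^{1/\beta}\ge(\log n)^{-b}.$$

The proof uses $m$ rare classes to force small cells. A further $4m+1$ common classes ensure that the cell boundaries cannot be placed so as to cancel the sampling noise.

**Corollary 2.** *Suppose that $e_{[m]}=O(r_m)$. Then every non-empty $S$ has $e_S=\Omega(r_m)$ in the setting of Theorem 2, and $e_S=\Omega(r_m(\log n)^{-b})$ in the setting of Theorem 3. If instead an honest learner has $e_j=O(r_1)$ for all $j$, and $m>2\beta+1$, then $e_{[m]}$ stays bounded away from zero.*

For learners that are optimal on complete data, the bound $e_S\le e_{[m]}$ behind the guarantee in [3] is therefore essentially tight in these two settings.

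## 5 Related Work

The closest work is [3], whose proof builds on the theory of data-driven histograms of Lugosi and Nobel [7]. Watson et al. [14] later proved $L_2$ consistency for a generative forest with factorised leaves. These are consistency results, and they do not distinguish between the rates of different marginals. Minimax rates for a single prediction task are known for Mondrian forests [8] and for globally optimised trees [15].

Sell, Berrett and Cannings [11] obtain minimax classification rates, up to logarithms, with incomplete training data and a complete test point. They also use an ANOVA decomposition. Our question is complementary: the training data are complete, and all test patterns must be served by one tree density.

Asking one estimator to be optimal both globally and for its functionals is the *plug-in property* of Bickel and Ritov [2]. The general idea of slightly correcting a rate-optimal estimator comes from that literature. The difficulty here is that a GeDT has no free coefficients, so the correction must be made entirely by splits.

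Tan, Agarwal and Yu [12] prove that honest regression trees are inefficient for additive models, because their cells must be narrow in all relevant directions. Theorem 2 uses the same mechanism, and determines the simultaneous marginal rates for arbitrary honest mixtures. Hou and Fernández-Loría [6] document a cost of honesty arising from the reduced sample size. The polynomial gap between Theorems 1 and 2 has a different cause, since it persists when the honest learner knows $p$.

We also borrow several standard tools: the decomposition and variance inequality of Efron and Stein [5], minimum-distance estimation [17], and randomised rounding [10]. The sets $W_{U,k}$ are orthogonal arrays, whose uniform projections are familiar from numerical integration [9].

## 6 Conclusion

For Hölder densities with $\beta\le1$ that are bounded away from zero, the consistency guarantee of [3] can be strengthened to the best possible rate for every missingness pattern, using one tree with uniform leaves. In $l_1$ loss this requires reusing the sample, and it can fail when classes are rare.

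The constants in Theorem 1 depend on $m$, and the theorem makes no claim about greedy learners such as CART. Our lower bounds do not cover classification error or richer leaf models. We leave open whether Theorem 3 holds with two classes.

## References

[1] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.

[2] P. J. Bickel and Y. Ritov. Nonparametric estimators which can be "plugged-in". *Ann. Statist.*, 2003.

[3] A. H. C. Correia, R. Peharz and C. de Campos. Joints in random forests. *NeurIPS*, 2020.

[4] L. Devroye and L. Györfi. *Nonparametric Density Estimation: The $L_1$ View*. Wiley, 1985.

[5] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.

[6] Y. Hou and C. Fernández-Loría. Honesty in causal forests: when it helps and when it hurts. arXiv:2506.13107, 2025.

[7] G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.*, 1996.

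[8] J. Mourtada, S. Gaïffas and E. Scornet. Minimax optimal rates for Mondrian trees and forests. *Ann. Statist.*, 2020.

[9] A. B. Owen. Orthogonal arrays for computer experiments, integration and visualization. *Statist. Sinica*, 1992.

[10] P. Raghavan and C. D. Thompson. Randomized rounding. *Combinatorica*, 1987.

[11] T. Sell, T. B. Berrett and T. I. Cannings. Nonparametric classification with missing data. arXiv:2305.11672, 2023.

[12] Y. S. Tan, A. Agarwal and B. Yu. A cautionary tale on fitting decision trees to data from additive models. *AISTATS*, 2022.

[13] S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *JASA*, 2018.

[14] D. S. Watson, K. Blesch, J. Kapar and M. N. Wright. Adversarial random forests for density estimation and generative modeling. *AISTATS*, 2023.

[15] Z. Xu, S. Ghosh and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

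[16] Y. Yang. Minimax nonparametric classification, Part I. *IEEE Trans. Inform. Theory*, 1999.

[17] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## A Theoretical Results

### A.1 The construction

We prove Theorem 1 through three propositions. The first finds a correction supported on $W$, the second bounds the noise at each level, and the third produces the correction by trimming cells.

The set $W_{U,k}$ does not depend on the coordinates in $U$. Since $M$ divides $1/h$,
$$\int_0^1M\,\mathbb 1_{W_{U,k}}(x)\,dx_j=1\qquad(j\notin U). \tag{2}$$
Hence $|W|\le Ch^\beta$. Two of these sets with the same $U$ and different $k$ are disjoint. Two with different $U$ intersect in volume $M^{-2}$, as one sees by first integrating a coordinate that belongs to exactly one of the two index sets. The cubes with $|D(Q)|\ge2$ therefore have total volume at most $Ch^{2\beta}$.

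Let $I_j$ average a function over $x_j\in[0,1)$, and let $H_j$ average it over the grid interval of length $h$ containing $x_j$. All these operators commute, and $I_jH_j=I_j$. Call $f$ *$B$-regular* if $|f|\le B$ and
$$|f(x,y)-f(x',y)|\le B(\|x-x'\|_\infty/h)^\beta$$
whenever $x,x'$ lie in the same cube. This property is preserved by $I_j$, by $H_j$, and by restriction to a union of cubes. The bias to be repaired is
$$\rho=(p-H_1\cdots H_m\,p)\,\mathbb 1_{W^c},$$
which is $Lh^\beta$-regular. Below, $C_0$ denotes constants independent of $\gamma$.

**Proposition 1.** *There are $C_0\gamma$-regular functions $G_1,\dots,G_m$ such that $H_kG_k=0$, the function $G_k$ vanishes on cubes with $k\notin D(Q)$, and $(\sum_kG_k)_S=\rho_S$ for all $S\ne[m]$.*

*Proof.* Put $\rho_k=(1-H_k)H_1\cdots H_{k-1}\rho$. Since $\rho$ has mean zero on every cube, $\sum_k\rho_k=\rho$. Also $H_k\rho_k=I_k\rho_k=0$. The ANOVA projections
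$$P_U=\prod_{j\in U}(1-I_j)\prod_{j\notin U}I_j$$
sum to the identity, and $P_U\rho_k=0$ unless $k\in U$. Define
$$G_k=\sum_{U:\ k\in U\subsetneq[m]}M\,\mathbb 1_{W_{U,k}}\,P_U\rho_k .$$
The support is as claimed, and regularity follows from $Mh^\beta\le\gamma$. The indicators do not depend on $x_k$, so $H_kG_k=0$.

For every $j$, we have $I_j(M\mathbb 1_{W_{U,k}}P_U\rho_k)=I_jP_U\rho_k$. Indeed, if $j\in U$ both sides vanish, and if $j\notin U$ both equal $P_U\rho_k$ by (2). Summing and using $I_jP_{[m]}=0$ gives $I_j\sum_kG_k=I_j\rho$. Every $S\neq[m]$ omits some $j$, which proves the last claim. ∎

**Proposition 2.** *For every choice of directions and every non-empty $S$, we have $\sum_{t\in T}\nu_{S,t}\le Cr_s$.*

*Proof.* Write $\delta=\delta_s$. Levels $t\le\delta$ contribute at most $\sum_{t\le\delta}t^\beta\le Cr_s$, which settles $S=[m]$. Let $s<m$. Since $r_s=(n\delta^s)^{-1/2}$, it remains to show that
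$$\sum_{t>\delta}(R_{S,t}\,t^\beta)^{1/2}\le C\delta^{-s/2}.$$
For $\delta<t\le w$, the $t$-boxes are dyadic cubes, so $R_{S,t}\le t^{-s}$ and the sum is geometric. For $t>\max(\delta,w)$, it suffices to bound separately the contribution of each needle direction $k$. Let $R$ count the projections arising from that direction. Note that
$$w\asymp h^{1+2\beta/(m-1)}\asymp n^{-\omega(m-1)},\qquad\text{where }\ \omega(v)=\frac{1+2\beta/v}{v+1+2\beta}.$$

*Case $k\in S$.* Here $Rt^\beta\le t^{\beta-1}w^{1-s}\le\delta^{\beta-1}w^{1-s}$. The function $\omega$ is decreasing, and
$$(s-1)\,\omega(m-1)\le(s-1)\,\omega(s)<\frac{s-1+\beta}{s+2\beta}.$$
The strict inequality follows from the identity
$$s(s+1+2\beta)(s-1+\beta)-(s-1)(s+2\beta)^2=(1-\beta)s(s-1+2\beta)+4\beta^2 .$$
Thus $Rt^\beta\le Cn^{-c}\delta^{-s}$. The factor $n^{-c}$ absorbs the $O(\log n)$ levels.

*Case $k\notin S$ and $s=m-1$.* Needles of direction $k$ lie in $\bigcup_UW_{U,k}$. This set does not depend on $x_k$ and has volume $O(h^\beta)$, so $R\le Ch^\beta w^{1-m}$. The geometric sum over $t\le h$ is at most
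$$C(h^{2\beta}w^{1-m})^{1/2}\le Ch^{-s/2}\le C\delta^{-s/2}.$$

*Case $k\notin S$ and $s\le m-2$.* Here $R\le w^{-s}$, so the sum is at most $C(h^\beta w^{-s})^{1/2}$. We have
$$h^\beta w^{-s}\asymp h^{-s-\beta(2s/(m-1)-1)},\qquad \delta^{-s}\asymp h^{-s-s(m-s)/(s+2\beta)} .$$
The claim follows because
$$\beta\Big(\frac{2s}{m-1}-1\Big)\le\frac{s-1}{s+1}\le\frac{2s}{s+2}\le\frac{s(m-s)}{s+2\beta}.\qquad∎$$

**Proposition 3.** *If $a>0$ and $\gamma$ is sufficiently small, then $\mathbb E\min_zJ(z)\le C$ for all $p\in\mathcal P_a$.*

*Proof.* We use knowledge of $p$ to build a random assignment $z^\circ$ with entries in $\{0,1\}$ and $\mathbb EJ(z^\circ)\le C$.

*The assignment.* Condition on the directions. Let $\Pi_t$ average over $t$-boxes. On each cube $Q\subseteq W$, put
$$\varphi=p-\Pi_hp+|D(Q)|\,G_{k(Q)} .$$
A needle spans a full grid interval in its direction, so Proposition 1 gives $\Pi_h\varphi=0$. The oscillation of $\varphi$ on a $t$-box is at most $C_0\gamma(t/h)^\beta$. Hence, for levels $t<h$, the differences $\Delta_t=\Pi_t\varphi-\Pi_{2t}\varphi$ satisfy
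$$|\Delta_t|\le b_t:=C_0\gamma(t/h)^\beta .$$

For $x$ in a needle $N$, let $\kappa(x)=(1-\mathbb P(X\in N))^{n-1}$. Since $|N|\le1/n$, this is bounded below by a positive constant independent of $\gamma$. Define
$$\pi_t(x,y)=\frac{\Delta_t(x,y)+b_t}{\kappa(x)\,p(x,y)}\qquad(t<h).$$
These numbers are non-negative. As $p\ge a/K$, their sum is at most $C_0\gamma$, and we fix $\gamma$ to make it at most one.

Each observation in $W$ independently *proposes* level $t<h$ with probability $\pi_t(X_i,Y_i)$, and level $h$ otherwise. It receives the proposed level if it is alone in its needle, and level $h$ if not. This defines $z^\circ$. Write $p^\circ=q^{z^\circ}$.

The expected fraction of observations proposing a level $t<h$ is at most $C|W|b_t\le Ct^\beta$. The expected fraction in $W$ is at most $Ch^\beta$. Therefore, for every choice of directions,
$$\mathbb E\mu_t(z^\circ)\le Ct^\beta\qquad(t\in T). \tag{3}$$

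*Its mean.* Let $F$ be the mean of $p^\circ$ given the directions. Outside $W$, we have $F=p-\rho$. Inside $W$, the mean without trimming would be $\Pi_hp$. An observation at $x$ is alone with probability $\kappa(x)$, so trimming to level $t$ changes the mean by
$$(\Pi_t-\Pi_h)(\kappa\,p\,\pi_t)=(\Pi_t-\Pi_h)(\Delta_t+b_t)=\Delta_t .$$
These changes sum to $\Pi_{t_0}\varphi$. Consequently,
$$F-p=\Big(\sum_kG_k-\rho\Big)+(\Pi_{t_0}\varphi-\varphi)\mathbb 1_W+\xi,$$
where
$$\xi=\sum_{Q\subseteq W}\mathbb 1_Q\Big(|D(Q)|\,G_{k(Q)}-\sum_kG_k\Big).$$
The first term of $F-p$ has zero marginal on every $S\ne[m]$, and its full norm is $O(h^\beta)=O(r_m)$. The second has norm at most $C|W|(t_0/h)^\beta\le Cr_1$.

Over the draw of directions, the summands of $\xi$ are independent, centred and bounded. They vanish unless $|D(Q)|\ge2$, which leaves $O(h^{2\beta-m})$ cubes. The $S$-marginal of each summand has squared $L_2$ norm $O(h^{2(m-s)}h^s)$. By Cauchy–Schwarz,
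$$\mathbb E\|\xi_S\|\le C(h^{2\beta+m-s})^{1/2}\le C(nh^s)^{-1/2}\le Cr_s .$$
Thus $\mathbb E\|F_S-p_S\|\le Cr_s$ for every non-empty $S$.

*Its fluctuations.* Condition on the directions again. Observations outside $W$, grouped by class and by the projection of their cube, give at most $Kh^{-s}$ binomial counts. Their contribution to $\mathbb E\|p^\circ_S-F_S\|$ is at most $(Kh^{-s}/n)^{1/2}\le Cr_s$.

For observations in $W$, fix a level $t$, a projected $t$-box $B$ and a class $y$. Call an observation a *candidate* if it has class $y$, its $t$-box projects onto $B$, and either $t=h$ or it proposes $t$. Let $\lambda$ be the expected number of candidates, and let $Z$ count those that receive level $t$.

Let $Z^{(i)}$ be this count recomputed without observation $i$, keeping the other proposals. Then $|Z-Z^{(i)}|\le2$. The difference vanishes unless $i$ is a candidate or the only other observation in a candidate's needle. The Efron–Stein inequality gives
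$$\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z^{(i)})^2\le8\lambda,$$
so $\mathbb E|Z-\mathbb EZ|\le\min\{2\lambda,\sqrt{8\lambda}\}$.

At level $t$ there are $KR_{S,t}$ such counts, and their values of $\lambda$ sum to at most $Cnt^\beta$. Each count multiplies $u_B/n$ in $p^\circ_S$. By Cauchy–Schwarz, level $t$ contributes at most $C\nu_{S,t}$. Proposition 2 now gives $\mathbb E\|p^\circ_S-F_S\|\le Cr_s$.

We conclude that $\mathbb E\|p^\circ_S-p_S\|\le Cr_s$. Together with (1), (3) and Proposition 2, this yields $\mathbb EJ(z^\circ)\le C$. ∎

**Proof of Theorem 1.** There are $h^{-m}=O(nr_m^2)$ cubes and $|W|/(hw^{m-1})=O(nr_m)$ needles. Each needle yields at most $2m+1$ leaves, which proves the structural claims. The empty pattern was treated in Section 2.

Let $S\ne\emptyset$ and condition on everything before Step 4. The number of observations with a given level, projected box and class is a sum of independent Bernoulli variables. Hence level $t$ contributes to $\mathbb E\|\hat p_S-q^{\hat z}_S\|$ at most
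$$\min\big\{2\mu_t(\hat z),\ (KR_{S,t}\,\mu_t(\hat z)/n)^{1/2}\big\}\le C\nu_{S,t}\big(1+t^{-\beta}\mu_t(\hat z)\big).$$
By Proposition 2, the sum over $t$ is at most $Cr_s(1+J(\hat z))$. Also $\|q^{\hat z}_S-g^S\|\le r_sJ(\hat z)$. Taking expectations and applying (1) and Proposition 3 completes the proof. ∎

**Proof of Corollary 1.** At a point $x_S$, let $y^*$ maximise $p_S$ and let $\hat y$ maximise $\hat p_S$. Then
$$p_S(x_S,y^*)-p_S(x_S,\hat y)\le\sum_y|\hat p_S(x_S,y)-p_S(x_S,y)| .$$
Integrate over $x_S$ and apply Theorem 1. ∎

### A.2 Honest trees and mixtures

Both lower bounds use the fact that wide cells erase oscillations. For a partition $\mathcal A$ into boxes, let $\Pi_{\mathcal A}$ average over its cells.

**Proposition 4.** *Let $\chi(x)=\cos(2\pi kx_j)$ for an integer $k\ge1$. Let $g=\alpha\chi+f$, where $\alpha>0$ and $f$ is bounded and does not depend on $x_j$. If the cells of $\mathcal A$ whose $j$th side is at least $1/k$ have total volume $v$, then*
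$$\int\chi\,(g-\Pi_{\mathcal A}g)\ge\alpha v/4 .$$

*Proof.* For fixed $x_j$, the sections of the cells partition the remaining coordinates. The functions $f$ and $\Pi_{\mathcal A}f$ have the same integral on each section, so $f$ contributes nothing. What remains is $\alpha\int(\chi-\Pi_{\mathcal A}\chi)^2$.

An interval of length at least $1/k$ contains a subinterval of whole periods covering at least half of it. On this subinterval, the mean squared distance of the cosine from any constant is at least $1/2$. ∎

We also use that $k^{-\beta}\cos(2\pi kx_j)$ is $\beta$-Hölder with constant $2\pi$.

**Proof of Theorem 2.** Choose $c_1>0$ with $mc_1\le\min\{L/(2\pi),(1-a)/(2K)\}$. For $j\in S$, put
$$k_j=\big\lfloor(c_1/(8me_j))^{1/\beta}\big\rfloor,\qquad\alpha_j=c_1k_j^{-\beta}\ge8me_j .$$
Since $0<e_j\le e_S\le c$, we have $k_j\ge1$ and
$$v:=\prod_{j\in S}k_j^{-1}\le C\prod_{j\in S}e_j^{1/\beta}.$$
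Let $f=\sum_{j\in S}\alpha_j\cos(2\pi k_jx_j)$. Give classes 1 and 2 the densities $1/K+f$ and $1/K-f$, and all other classes the density $1/K$. Then $p\in\mathcal P_a$, the features are uniform, and $1/(2K)\le p(x,1)\le3/4$.

*Most cells are narrow.* By honesty, each tree has conditional mean $\Pi_{\mathcal A}p$. The integral of $p(\cdot,1)-\hat p(\cdot,1)$ against $\cos(2\pi k_jx_j)$ has expectation at most $e_j$. By Proposition 4, the expected volume of cells with $j$th side at least $1/k_j$, averaged over the trees, is at most $4e_j/\alpha_j\le1/(2m)$.

Call a cell *narrow* if its $j$th side is below $1/k_j$ for all $j\in S$. Let $\psi(x)$ be the fraction of trees in which $A(x)$ is narrow. Then $\mathbb E\int\psi\ge1/2$, and so $\mathbb E\int\psi^2\ge1/4$.

*Narrow cells are noisy.* Condition on the partitions. Divide $[0,1)^S$ into boxes $\Gamma$ with sides $1/k_j$, and let $\Gamma^+$ be the union of $\Gamma$ and all boxes touching it. Each point lies in at most $3^s$ of the sets $\Gamma^+$.

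The integral of $\hat p_S(\cdot,1)$ over $\Gamma^+$ is the average $\bar V$ of $n$ i.i.d. variables $V_i\in[0,1]$. We have $V_i=0$ if $Y_i\ne1$, and $V_i\ge\psi(X_i)$ if $Y_i=1$ and $X_{i,S}\in\Gamma$. Therefore
$$\sigma^2:=\operatorname{Var}V_i\ge\mathbb E\operatorname{Var}(V_i\mid X_i)\ge\tau_\Gamma:=\frac1{8K}\int_{x_S\in\Gamma}\psi^2,$$
and $\tau_\Gamma\le v$.

The centred sum $Z=n(\bar V-\mathbb E\bar V)$ has $\mathbb EZ^2=n\sigma^2$ and $\mathbb EZ^4\le n\sigma^2+3n^2\sigma^4$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}$. Thus, for any constant $d$,
$$\mathbb E|\bar V-d|\ge\tfrac12\mathbb E|\bar V-\mathbb E\bar V|\ge\frac{\sigma^2}{2\sqrt{1+3n\sigma^2}}\ge\frac{\tau_\Gamma}{2\sqrt{1+3nv}} .$$
The last step uses that the preceding expression increases with $\sigma^2$.

Take $d=\int_{\Gamma^+}p_S(\cdot,1)$, sum over $\Gamma$, and average over the partitions. This gives $e_S\ge c_2(1+3nv)^{-1/2}$ for a constant $c_2>0$. If $e_S\le c_2/2$, then $nv\ge1$, and hence $4nve_S^2\ge c_2^2$. This proves the inequality.

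*The grid.* Use $\lceil e_j^{-1/\beta}\rceil$ equal intervals along feature $j$. For non-empty $S$, the $S$-marginal of this GeDT is a grid histogram, with risk at most
$$C\max_{j\in S}e_j+C\Big(n\prod_{j\in S}e_j^{1/\beta}\Big)^{-1/2}.$$
This is at most $Ce_S$ when $e_S\le c$. When $e_S>c$, the trivial bound of 2 on the risk suffices. For $S=\emptyset$, all GeDTs agree. ∎

### A.3 Arbitrary trees with rare classes

Let $n(A,y)$ count the observations of class $y$ in $A$, and let $p(A,y)=\int_Ap(x,y)\,dx$. With probability at least $1-1/n$, all boxes and classes satisfy
$$|n(A,y)-np(A,y)|\le C\big(\sqrt{np(A,y)\log n}+\log n\big). \tag{4}$$
To see this, apply Bernstein's inequality and a union bound to the boxes with corners on the grid of mesh $1/n$. Any other box lies between two of these, the inner one possibly empty, whose probabilities differ by $O(1/n)$.

We need a converse to (4) for boxes chosen after seeing the data. Put
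$$K_0=4m+1,\qquad\theta=(\log n)^{-(3m+1)},\qquad\Lambda=(\log n/\theta)^2=(\log n)^{6m+4}.$$

**Proposition 5.** *Let $p\in\mathcal P_0$ give the classes $y\le K_0$ constant densities $q_y\ge1/(2K_0+2)$, with $q_2=\sqrt2\,q_1$. For a box $A$, let $\lambda=n|A|$ and*
$$d(A)=\sum_{y\le K_0}|n(A,y)-q_y\lambda| .$$
*With probability $1-o(1)$, there is a set $E$ of volume $o(1)$ such that every box $A\not\subseteq E$ with $|A|\le1/16$ satisfies*
$$d(A)\ge c\Lambda^{-2}\min\{\lambda,\sqrt\lambda\}.$$
*Both $o(1)$ terms are uniform in $p$.*

*Proof.* First suppose $\lambda\le\Lambda$, and write $n_y=n(A,y)$. If $n_1=0$, then $d(A)\ge q_1\lambda$. If $d(A)>1$, the claim is immediate. Otherwise $n_1\ge1$ and $n_1,n_2\le\lambda+1$. As $2n_1^2-n_2^2$ is a non-zero integer,
$$\sqrt2\,d(A)\ge|\sqrt2\,n_1-n_2|\ge\frac1{\sqrt2\,n_1+n_2}\ge\frac c\Lambda\ge\frac{c\lambda}{\Lambda^2}.$$

Now suppose $\lambda>\Lambda$. Let $\tau$ be a power of two with $\tau\asymp\theta^2/\log n$. Choose powers of two $\ell_j\in[1/n,1]$ such that the $j$th side of $A$ lies in $(\ell_j/2,\ell_j]$. Round the endpoints of that side outwards to multiples of $\tau\ell_j$, for each $j$, and call the resulting box $A'$.

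The boxes obtainable in this way form a deterministic family $\mathcal B$. Each has $\Lambda/n<|A'|\le1/8$, and each point belongs to at most
$$C(\log n)^m\tau^{-2m}\le C(\log n)^{3m}\theta^{-4m}$$
of them.

The set $A'\setminus A$ is a disjoint union of at most $2m$ boxes, each of volume $O(\tau|A|)$. On the event (4),
$$|d(A')-d(A)|\le C\big(\sqrt{\tau\lambda\log n}+\log n\big)\le C\theta\sqrt\lambda .$$
Thus $d(A)\le\theta\sqrt\lambda$ implies $d(A')\le C'\theta\sqrt{n|A'|}$ for a constant $C'$. Call a member of $\mathcal B$ *balanced* if it satisfies the latter inequality, and let $E$ be the union of the balanced members.

For a fixed $A'$ to be balanced, each of its $K_0$ counts must fall in a window of $O(\theta\sqrt{n|A'|})$ integers. Reveal the counts one at a time. While the earlier counts lie in their windows, the next is binomial with at least $n/2$ trials and success probability in $[q_y|A'|,1/7]$. Its largest point probability is $O((n|A'|)^{-1/2})$. Hence $A'$ is balanced with probability at most $(C\theta)^{K_0}$, and
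$$\mathbb E|E|\le C(\log n)^{3m}\theta^{K_0-4m}=C/\log n .$$
By Markov's inequality, $|E|\le(\log n)^{-1/2}$ with probability $1-o(1)$. On the event (4), any $A\not\subseteq E$ under consideration has $d(A)>\theta\sqrt\lambda\ge\Lambda^{-2}\sqrt\lambda$. ∎

**Proof of Theorem 3.** Put $\varepsilon_j=\max\{e_j,n^{-\beta/(m+\beta)}\}$. Since $n\prod_j\varepsilon_j^{1/\beta}\ge n^{\beta/(m+\beta)}$, the claim is immediate if $e_{[m]}$ exceeds a fixed positive constant. We may therefore assume that every $\varepsilon_j$ is below a sufficiently small constant.

Let $\eta=1/(104m)$ and $c_1=\min\{L/(2\pi),1/(4m)\}$, and put
$$k_j=\big\lfloor(c_1\eta/(10m\varepsilon_j))^{1/\beta}\big\rfloor\ge4,\qquad\alpha_j=c_1k_j^{-\beta}\ge10m\varepsilon_j/\eta .$$
Define $m$ rare classes by
$$p(x,K_0+j)=\alpha_j\big(2+\cos(2\pi k_jx_j)\big).$$
Their total mass is at most $1/2$. Give the remaining mass to the first $K_0$ classes, with constant densities in the proportions $1:\sqrt2:1:\dots:1$. Any further classes have density zero. Then $p\in\mathcal P_0$, and Proposition 5 applies.

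By Markov's inequality, with probability at least $9/10$,
$$\|\hat p_{\{j\}}-p_{\{j\}}\|\le\eta\alpha_j\qquad\text{for all }j. \tag{5}$$
We work on the event where (4), (5) and the conclusion of Proposition 5 all hold. It has probability at least $1/2$.

For a large constant $C_1$, let
$$v=\max\Big\{\prod_jk_j^{-1},\ \frac{C_1\log n}{n\min_j\alpha_j}\Big\}.$$
Then $1/n\le v\le1/16$. Since $1/(n\alpha_j)\le n^{-m/(m+\beta)}$, we also have
$$v\le C\log n\prod_j\varepsilon_j^{1/\beta}. \tag{6}$$
Call a box *small* if its volume is at most $v$. By (4) and the choice of $C_1$, every other box has each rare-class count within relative error $\eta$ of its mean. This includes the whole feature space.

*Small cells cover volume at least $\eta$.* Suppose not, and fix $y=K_0+j$. This class has total mass $2\alpha_j$, of which at most $3\eta\alpha_j$ lies in small cells. Its empirical mass in small cells is the total empirical mass minus that in the other cells, and so is at most
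$$(1+\eta)2\alpha_j-(1-\eta)(2\alpha_j-3\eta\alpha_j)\le7\eta\alpha_j .$$
It follows that
$$\int|\hat p(\cdot,y)-\Pi_{\mathcal A}p(\cdot,y)|=\sum_{A\in\mathcal A}\Big|\frac{n(A,y)}n-p(A,y)\Big|\le(2+3+7)\eta\alpha_j .$$
Together with (5), this gives
$$\int\cos(2\pi k_jx_j)\,\big(p(\cdot,y)-\Pi_{\mathcal A}p(\cdot,y)\big)\le13\eta\alpha_j .$$
By Proposition 4, the cells with $j$th side at least $1/k_j$ cover volume at most $52\eta=1/(2m)$. Thus at least half the volume lies in cells whose $j$th side is below $1/k_j$ for every $j$. Those cells are small, a contradiction.

*The error on small cells.* Small cells not contained in $E$ cover volume at least $\eta-|E|\ge\eta/2$. On each such cell $A$, Proposition 5 bounds the $l_1$ error below by
$$d(A)/n\ge c\Lambda^{-2}|A|\,(nv)^{-1/2}.$$
Summing and taking expectations gives $nv\,e_{[m]}^2\ge c\Lambda^{-4}$. By (6),
$$n\,e_{[m]}^2\prod_j\varepsilon_j^{1/\beta}\ge c(\log n)^{-(24m+17)},$$
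which implies the theorem for large $n$. ∎

**Proof of Corollary 2.** Suppose $e_{[m]}=O(r_m)$. Every $e_j$, and also $n^{-\beta/(m+\beta)}$, is then $O(r_m)$. Apply Theorem 2 with $S=[m]$, or Theorem 3, and use these bounds on all factors except the $j$th. Since $nr_m^{2+m/\beta}=1$, we obtain respectively
$$e_j=\Omega(r_m)\qquad\text{and}\qquad\max\{e_j,n^{-\beta/(m+\beta)}\}=\Omega\big(r_m(\log n)^{-b\beta}\big).$$
In the second case the maximum must be $e_j$, because its other entry is polynomially smaller than $r_m$. Now use $\beta\le1$ and $e_S\ge e_j$ for $j\in S$.

For the last claim, $n\prod_je_j^{1/\beta}=O(n^{1-m/(2\beta+1)})\to0$, so Theorem 2 rules out $e_{[m]}\le c$ for large $n$. ∎

## B Time Complexity

An assignment has $O(n\log n)$ entries. The functions $q^z_S$ and $g^S$ are constant on a dyadic grid of side $\min\{w,t_0\}\ge c/n$, which has $O(n^m)$ cells. Introducing one auxiliary variable for each absolute value turns the minimisation of $J$ into a linear program of size $n^{O(m)}$. The weights $1/r_s$ and $\nu_{S,t}t^{-\beta}$ may be rounded to powers of two, which changes only the constants in Theorem 1. The other steps of Algorithm 1 also take polynomial time. The stored model is a single tree with $O(n^{1-\beta/(2\beta+m)})$ leaves, and inference is the usual marginalisation in a GeDT.
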